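# Finite Differences Are Nearly Optimal among Deterministic Methods for High-Dimensional Bilevel Problems with Two Proximal Terms and a Smooth Hyperobjective

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel problems whose lower level is the sum of a strongly convex term with Lipschitz gradient and two convex terms with separate proximal oracles, one of them $M$-Lipschitz. Rey, Marques and Chen give a deterministic method with a dimension-free rate for the *penalized* problem. We ask what a guarantee for the bilevel objective itself, the hyperobjective, would cost. We show that every deterministic first-order method can be simulated by a derivative-free method that pays for a separate lower-level solve at each function value. The simulation loses only logarithmic factors, in the cost and in the Lipschitz constant of the hyperobjective. Suppose now that the hyperobjective has a 1-Lipschitz gradient and initial gap at most 1. In upper-level dimension $d$, the deterministic complexity of making its gradient smaller than $\epsilon$ is

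$$\widetilde\Theta\big(d\,\epsilon^{-2}+M\,d^{2}\epsilon^{-4}\big),$$

and finite differences attain it. The lower bound assumes that $d\ge\epsilon^{-2}$ and that $\epsilon$ is below an inverse-logarithmic threshold, and it lets the lower-level dimension grow polynomially. Without smoothness of the hyperobjective, deterministic methods need exponentially many calls in $d$ to find a Goldstein stationary point.

## 1 Introduction

Bilevel optimization (BLO) selects an upper-level (UL) variable $x$ according to the quality of the solution $y^*(x)$ of a lower-level (LL) problem. Structured estimation leads to LL objectives of the form

$$g(x,y)=g_s(x,y)+g_1(y)+g_2(y),\tag{1}$$

where $g_s$ is smooth and $g_1,g_2$ are convex and accessed through their proximal maps.

Rey, Marques and Chen [1] extend the value-function penalty method [2] to this template. Their algorithm is deterministic, and it uses forward–backward splitting for one non-smooth term and Davis–Yin splitting [3] for two. Its rate does not depend on the dimension, but it concerns stationarity of the penalized objective, which they list as a limitation. One would like to remove this limitation by increasing the penalty, warm-starting the solves, or changing the inner solver.

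**This paper.** We determine how far such changes can go. The benchmark is the most naive approach to BLO, which solves the LL from scratch at $d+1$ nearby points and takes differences. We prove that, in the worst case and in high dimension, no deterministic method improves on it by more than logarithmic factors.

### 1.1 Contributions

- **A reduction to derivative-free optimization.** A deterministic method with $Q$ oracle calls can be simulated with inexact values of the hyperobjective at total cost $O(Q\log^{3/2}Q)$, where accuracy $\eta$ costs $1+M/\eta$ (Theorem 1). This holds for every hyperobjective with Lipschitz constant of order $1/\log Q$, and for every notion of solution. The non-smooth terms in the construction are norms of orthogonal projections, with closed-form proximal maps.
- **Nearly tight complexity.** For smooth hyperobjectives, in the range stated in the abstract, the deterministic complexity is $\widetilde\Theta(d\epsilon^{-2}+Md^2\epsilon^{-4})$ (Theorem 2). The first term is the cost in the forward–backward regime, and the second is the cost of an additional proximal term.
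- **The role of the hypotheses.** For Lipschitz hyperobjectives, deterministic Goldstein stationarity takes $e^{\Omega(d)}$ calls (Corollary 1). For smooth ones, randomization reduces the dimension dependence to at most $\sqrt d$ (Proposition 2).

### 1.2 Related work

**Stationarity of the hyperobjective.** For unconstrained LLs with Lipschitz Hessians, deterministic first-order methods reach $\epsilon$-stationarity in $\widetilde O(\epsilon^{-2})$ calls [4]. Lower bounds in that setting focus on the condition number [5]. Kornowski et al. [6] obtain randomized Goldstein guarantees under linear LL constraints. The closest negative result is due to Yang, Jiang and Yue [7]. They show that a deterministic penalty iteration can converge to a non-stationary point of a smooth hyperobjective, and they repair it by random perturbation. Our bounds are quantitative and cover all deterministic methods.

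**Oracle lower bounds.** When subgradients of the objective itself are available, deterministic Goldstein stationarity is known to need $\Omega(d)$ queries [8]. See [9] for the dependence on accuracy. Woodworth and Srebro [10] bound the cost of *one* convex problem with separate proximal oracles. We need a bound for many problems that share the same non-smooth terms. Bolte et al. [11] represent very general functions as bilevel objectives. We need strong convexity, uniform constants, and a representation built online.

**Derivative-free BLO.** Methods based on inexact LL solves appear in [12, 13]. The finite-difference error analysis that we use is standard [14].

**Borrowed tools.** We use resisting rotations [15], the chain function of Carmon et al. [16], Lasry–Lions regularization [18], and the extension ideas of Whitney and McShane [19, 20]. The determinant estimate in Lemma 4 combines the McMillan degree of linear systems theory [21] with the classical Bernstein–Walsh argument.

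### 1.3 Notation

Norms are Euclidean or Hilbert norms, and $B(a,r)$ is a closed ball. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. We repeatedly use McShane's theorem: a real Lipschitz function on a subset extends to the whole space with the same constant.

## 2 Problem formulation and preliminaries

### 2.1 Bilevel problem and standing assumptions

Let $x\in\mathbb R^d$ and $y\in\mathbb R^m$. With $g$ as in (1), the problem is

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).$$

Fix a sufficiently large absolute constant $L$, and let $M\ge0$. An *instance* is a problem satisfying the following.

**AS1.** $f$ is $L$-Lipschitz and $L$-smooth.

**AS2.** $g_s$ is $L$-smooth, and $g_s(x,\cdot)$ is 1-strongly convex.

**AS3.** $g_1$ is convex and $M$-Lipschitz, and $g_2$ is proper, closed and convex.

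**AS4.** $\|y^*(0)\|\le1+M$.

These imply the standing assumptions of [1] and the hypotheses of its Davis–Yin guarantee. The case $M=0$ is the forward–backward regime.

### 2.2 Two kinds of methods

A *first-order method* makes calls $(x,y,\beta)$ with $\beta>0$. A call returns the values and gradients of $f$ and $g_s$ at $(x,y)$, together with $g_i(y)$ and $\operatorname{prox}_{\beta g_i}(y)$ for $i=1,2$. The queries and the output may depend arbitrarily on earlier answers.

A *derivative-free method* makes queries $(x,\eta)$. An answer is *valid* for $\Phi$ if it is within $\eta$ of $\Phi(x)$. The *work* of the query is $1+M/\eta$. When $M=0$ we also allow $\eta=0$, at work 1. Up to a logarithm, a query with $\eta>0$ can be implemented at this price.

**Lemma 1 (LL solves).** *For $\eta\in(0,1]$, a point within $\eta$ of $y^*(x)$ can be computed deterministically with $O(\log((2+\|x\|)/\eta)+M/\eta)$ calls. The same holds for the minimizer of $g(x,\cdot)+f(x,\cdot)/\gamma$ when $\gamma\ge2L$.*

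We also record a smoothing operator whose constants do not depend on the dimension.

**Lemma 2 (Lasry–Lions smoothing [18]).** *For $\lambda,r>0$ there is an order-preserving operator $\mathcal S_r$ on $\lambda$-Lipschitz functions that fixes constants and has the following properties. The function $\mathcal S_rh$ is $\lambda$-Lipschitz and $(4\lambda/r)$-smooth, and $|\mathcal S_rh-h|\le\lambda r$. Its restriction to $B(a,r/4)$ depends only on the restriction of $h$ to $B(a,r)$.*

Both lemmas are standard. Short proofs are in Appendix A.

## 3 From first-order to derivative-free methods

A first-order method could gain over a derivative-free one in two ways. Gradients of $g_s$ might reveal slopes of $\Phi$, and the work of one LL solve might be reused in others. The next two lemmas rule out these gains.

**Lemma 3 (Online realization).** *Suppose that points $(a_i,o_i)\in\mathbb R^p\times\mathbb R$ and numbers $\psi_i$ arrive one at a time, for $i\le Q$, with $|\psi_i-\psi_l|\le\|a_i-a_l\|$. There is a deterministic rule that announces a value and a gradient at $(a_i,o_i)$, using only the data up to time $i$, with the following guarantee. For every 1-Lipschitz $\psi$ with $\psi(a_i)=\psi_i$ for all $i$, there is a $C$-smooth function $W(a,o)$ such that:*

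1. *$W$ has the announced values and gradients;*
2. *$W(a,\cdot)$ is 2-strongly convex, with minimum value $0$ attained at $o=\psi(a)$, for every $a$.*

*Proof.* See Appendix B. □

Let $\mathcal F$ be a real Hilbert space. Call a space of $\mathcal F$-valued polynomials in $s$ *$R$-generated* if it arises from the constants in at most $R$ steps of the following kind: choose $h$ in the current space and adjoin $sh$. Such spaces will describe what proximal calls can compute, including calls that superpose several LL solves.

**Lemma 4 (Separate solves have additive cost).** *For $T\ge2$ and an integer $R\ge1$, there is a probability measure $\nu$ with at most $R+1$ atoms in $[1/(4T^2),1]$ for which the following holds. Let $e_1,\dots,e_k\in\mathcal F$ be unit vectors with $|\langle e_i,e_l\rangle|\le1/(2k)$ for $i\ne l$. If an $R$-generated space contains $p_1,\dots,p_k$ with*

$$\|p_i(0)-e_i\|^2+\int\|p_i\|^2\,d\nu\le\frac1{100},\tag{2}$$

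*then $k\le3.2R/T$.*

*Proof.* See Appendix C. □

**Theorem 1 (Simulation).** *Let $d,Q\ge1$ and $J=\lceil\log_2 8Q\rceil$. Set $(m,G)=(1,1)$ if $M=0$, and $(m,G)=(10J^2Q^2,1/J)$ if $M>0$. For every deterministic first-order method $\mathcal A$ that makes at most $Q$ calls in dimensions $(d,m)$, there is a deterministic derivative-free method $\mathcal B$ with these properties.*

*(a) Whatever answers it receives, $\mathcal B$ makes at most $Q$ queries, of total work at most $CQJ^{3/2}$.*

*(b) Suppose the answers are valid for a $G$-Lipschitz $\Phi$ with $|\Phi(0)|\le1$. Then there is an instance whose hyperobjective equals $\Phi$ on all of $\mathbb R^d$ and on which $\mathcal A$ returns the same point as $\mathcal B$. In this instance $f$ is linear and $g_i(y)=M\|\Pi_iy\|$ for orthogonal projections $\Pi_1,\Pi_2$.*

*Proof.* See Appendix D. □

**Remark 1.** The theorem does not mention a stationarity criterion. It therefore transfers deterministic derivative-free lower bounds for any class of $G$-Lipschitz objectives and any goal defined in terms of the objective.

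## 4 Complexity analysis

To apply Theorem 1, we show that a derivative-free method needs many values of very high accuracy.

**Proposition 1 (Accurate values are necessary).** *Let $N,Q\ge1$ be integers, let $\epsilon>0$, and assume $d\ge8000N\ln(Q+2)$. Put $\eta_0=C\epsilon^2\ln(Q+2)/d$. Suppose a deterministic derivative-free method always makes at most $Q$ queries, fewer than $N\lfloor d/4\rfloor$ of them with tolerance below $\eta_0$. Then there are a 1-smooth, $C\sqrt N\epsilon$-Lipschitz function $\Phi$ with $|\Phi|\le CN\epsilon^2$, and valid answers, for which the output satisfies $\|\nabla\Phi(\hat x)\|>\epsilon$.*

*Proof.* See Appendix E. □

Call an instance *regular* if $\Phi$ is 1-smooth and $\Phi(0)-\inf\Phi\le1$. Let $Q^*$ be the least budget with which, for every $m$, some deterministic first-order method finds $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$ on all regular instances. Define

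$$\mathcal T=d\epsilon^{-2}+Md^2\epsilon^{-4},\qquad\Lambda=\ln\mathcal T.$$

**Theorem 2 (Deterministic complexity).** *Let $0<\epsilon\le1/2$ and $M\ge0$. Then*

$$Q^*\le C\big(d\epsilon^{-2}\log(d/\epsilon)+Md^2\epsilon^{-4}\big).$$

*If also $d\ge\epsilon^{-2}$ and $\epsilon\le c/\Lambda$, then $Q^*\ge c\,\mathcal T/\Lambda^{9/2}$.*

*Proof.* **Upper bound.** Use forward differences with step $h=\epsilon/(4\sqrt d)$ and values of accuracy $h^2/4$. Each coordinate has error at most $h$, so the estimate $\hat g$ satisfies $\|\hat g-\nabla\Phi(x)\|\le\epsilon/4$.

Stop if $\|\hat g\|\le3\epsilon/4$. Otherwise move to $x-\hat g$, which lowers $\Phi$ by at least

$$\|\hat g\|\big(\|\hat g\|/2-\epsilon/4\big)\ge\epsilon\|\hat g\|/8.$$

Starting from $0$, there are $O(\epsilon^{-2})$ steps, of total length at most $8/\epsilon$. Each step needs $d+1$ values, and Lemma 1 gives the bound.

**Lower bound.** Take a correct method with budget $1\le Q\le\mathcal T$. Then $J$ and $\ln(Q+2)$ are $O(\Lambda)$. Choose $N=\lfloor c_1/(\Lambda\epsilon)^2\rfloor$ with $c_1$ a small constant. The hypotheses give $N\ge1$ and $d\ge8000N\ln(Q+2)$. For small $c_1$, the functions of Proposition 1 are $(1/J)$-Lipschitz and bounded by $1/2$.

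By Theorem 1(b), the simulator $\mathcal B$ succeeds on all these functions. By Proposition 1, it must therefore make at least $N\lfloor d/4\rfloor$ queries of tolerance below $\eta_0$ on some run. Theorem 1(a) now gives

$$CQJ^{3/2}\ge N\lfloor d/4\rfloor\,(1+M/\eta_0)\ge c\,\mathcal T/\Lambda^3.\qquad□$$

Hyperobjectives of (1) need not be smooth. Recall that $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of Clarke subgradients at points of $B(x,\delta)$ has norm at most $\epsilon$.

**Corollary 1 (Non-smooth hyperobjectives).** *Suppose a deterministic first-order method finds a $(1,1/5)$-Goldstein stationary point of $\Phi$ on every instance with $\Phi(0)-\inf\Phi\le1$. Then it needs more than $e^{d/16}-2$ calls, even for $M=0$ and $m=1$.*

*Proof.* Suppose $Q+2\le e^{d/16}$. Answer every query of $\mathcal B$ with $0$, and let $X$ consist of its queries, its output and the origin.

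A uniformly random unit vector $u$ violates $|\langle u,x-x'\rangle|\le\frac12\|x-x'\|$ with probability at most $2e^{-d/8}$ for each pair in $X$. Hence some $u$ satisfies all these inequalities. Extend $\langle u,\cdot\rangle$ from $X$ to a $\frac12$-Lipschitz function $h$, and set

$$\Phi(x)=\max\{\tfrac12(\langle u,x\rangle-h(x)),\,-1\}.$$

This function is $\frac34$-Lipschitz and vanishes on $X$. On the unit ball around the output the truncation is inactive, so every Clarke subgradient there has inner product at least $1/4$ with $u$. Theorem 1(b) gives an instance on which the method fails. □

Determinism cannot be dropped from Theorem 2. To see this, we combine the perturbed penalty direction of [7] with Lemma 1.

**Proposition 2 (Randomization).** *For $0<\epsilon\le1/2$, a randomized first-order method finds an $\epsilon$-stationary point of any regular instance with probability at least $3/4$, using $O(\epsilon^{-4}\log(d/\epsilon)+M\sqrt d\,\epsilon^{-7})$ calls in expectation.*

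*Proof.* See Appendix F. □

For $d\ge\epsilon^{-2}$, this is smaller than $\mathcal T$ by a factor of at least $d\epsilon^2$, up to logarithms.

## 5 Concluding remarks

Under the assumptions of [1], the dimension-free guarantee for the penalized problem has no deterministic counterpart for the hyperobjective. In the range of Theorem 2, no deterministic choice of penalty schedule, warm start or splitting scheme improves polynomially on finite differences.

**Limitations.** The LL dimension of the hard instances grows with the budget when $M>0$. Their smooth part has a Lipschitz gradient, as [1] requires, but it need not be twice differentiable. Our lower bounds therefore do not cover the subclass with quadratic $g_s$, which contains the two worked examples of [1]. We have not optimized the logarithms.

**Future work.** It would be useful to know whether Theorem 1 holds with a fixed quadratic $g_s$, and how the complexity changes when the LL dimension is prescribed.

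## A Proofs of Lemmas 1 and 2

**Lemma 1.** Both objectives are $\frac12$-strongly convex. By strong monotonicity, $y^*$ is $L$-Lipschitz and the penalized minimizer is within $L/\gamma$ of it. The target therefore has norm at most $2+M+L\|x\|$.

Suppose we hold a point within $r$ of the target. Replace $g_1$ by its Moreau envelope with parameter $\mu=r^2/(16M^2)$, or drop it if $M=0$. This changes the objective by at most $\mu M^2/2$, so it moves the minimizer by at most $r/4$. A gradient of the envelope costs one call.

After $k$ steps, FISTA [22] has objective gap $O((L+1/\mu)r^2/k^2)$. Thus $O(1+M/r)$ steps bring it within $r/4$ of the smoothed minimizer, and within $r/2$ of the target. Summing over successive halvings proves the claim. □

**Lemma 2.** Put $\tau=r/(4\lambda)$ and define

$$\mathcal S_rh(a)=\sup_b\Big\{\bar h(b)-\frac{\|a-b\|^2}{2\tau}\Big\},\qquad\bar h(b)=\inf_{b'}\Big\{h(b')+\frac{\|b-b'\|^2}{4\tau}\Big\}.$$

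Both operations preserve order, constants and Lipschitz bounds. The optimizers satisfy $\|b-b'\|\le r/2$ and $\|a-b\|\le r/4$, which gives locality. The first operation lowers values by at most $\tau\lambda^2$, and the second raises them by at most $\tau\lambda^2/2$.

The function $\mathcal S_rh+\|\cdot\|^2/(2\tau)$ is a supremum of affine functions, so it is convex. Also

$$\mathcal S_rh(a)-\frac{\|a\|^2}{2\tau}=\sup_b\Big\{\bar h(b)-\frac{\|b\|^2}{4\tau}-\frac{\|b-2a\|^2}{4\tau}\Big\}.$$

The expression in braces is jointly concave, so the left side is concave. Hence $\mathcal S_rh$ is $(1/\tau)$-smooth. □

## B Proof of Lemma 3

**Step 1: an online approximation at every scale.** Fix $r\in2^{\mathbb Z}$. We define a 1-Lipschitz function $h_r$ successively on the sets $\Omega_i=\bigcup_{l\le i}B(a_l,r)$.

Let $\underline h$ and $\overline h$ be the smallest and largest 1-Lipschitz extensions of $h_r$ from $\Omega_{i-1}$, taken as $-\infty$ and $+\infty$ when $i=1$. On $\Omega_i$, set

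$$h_r=\operatorname{median}(\underline h,\psi_i,\overline h).$$

This is 1-Lipschitz and keeps the values already assigned.

For every admissible $\psi$ we have $|h_r-\psi|\le r$ on $\Omega_i$. Indeed, by induction $\underline h\le\psi+r$ and $\overline h\ge\psi-r$ everywhere, while $|\psi_i-\psi|\le r$ on $B(a_i,r)$. After the last point, extend $h_r$ to the whole space by $\operatorname{median}(\underline h,\psi,\overline h)$. The same bound holds globally.

Put $v_r=\mathcal S_rh_r$. This function is 1-Lipschitz and $(4/r)$-smooth, and $|v_r-\psi|\le2r$. By locality, $v_r(a_i)$ and $\nabla v_r(a_i)$ depend only on the data up to time $i$.

**Step 2: joining the scales.** Choose a smooth $\chi\ge0$, compactly supported in $(1/2,2)$, with $\sum_r\chi(|t|/r)=1$ for $t\ne0$. Set $\pi_r(t)=t\chi(|t|/r)$ and

$$u(a,t)=\sum_r\pi_r(t)\,v_r(a).$$

At each $t\ne0$ at most two terms are present, and $|\pi_r^{(l)}|\le Cr^{1-l}$ for $l=0,1,2$. Hence $\nabla_a^2u$ and $\nabla_a\partial_tu$ are bounded by $C$ almost everywhere. Since $\sum_r\pi_r''=0$,

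$$|\partial_t^2u|=\Big|\sum_r\pi_r''\,(v_r-\psi)\Big|\le C.$$

Likewise $\sum_r\pi_r'=1$ gives $|\partial_tu-\psi|\le C|t|$, and $\|\nabla_au\|\le|t|$. The gradient thus extends continuously across $t=0$. Therefore $u$ is $C_0$-smooth for an absolute constant $C_0$, with $u(a,0)=0$ and $\partial_tu(a,0)=\psi(a)$.

**Step 3: conjugation.** Define$$W(a,o)=6C_0\max_t\{to-u(a,t)-C_0t^2\}.$$

The maximizer solves $o=\partial_tu(a,t)+2C_0t$. The right side increases in $t$ with slope in $[C_0,3C_0]$ and is $C_0$-Lipschitz in $a$. So $t(a,o)$ is $C$-Lipschitz, and it increases in $o$ with slope at least $1/(3C_0)$. By the envelope theorem,

$$\nabla W=6C_0\big(-\nabla_au(a,t),\,t\big).$$

It follows that $W$ is $C$-smooth and 2-strongly convex in $o$. At $o=\psi(a)$ we have $t=0$, so $W$ and $\partial_oW$ vanish there.

The value and gradient of $W$ at $(a_i,o_i)$ are determined by the quantities $v_r(a_i)$ and $\nabla v_r(a_i)$. The rule announces these. □

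## C Proof of Lemma 4

**Step 1: the measure.** Put $\rho=1-1/T$ and $s(w)=(1-\rho w)(1-\rho/w)/4$. Then $s(\rho)=0$, and on the unit circle

$$s(w)=|1-\rho w|^2/4\in[1/(4T^2),1].$$

Let $\mu$ be the image under $s$ of the Poisson measure of the point $\rho$.

If $D$ is a scalar polynomial of degree at most $R$, then $w^RD(s(w))$ is a polynomial. Every positive power of its modulus is subharmonic, so

$$\rho^{Rq}|D(0)|^q\le\int|D|^q\,d\mu\qquad(q>0).\tag{3}$$

Let $\nu$ be the $(R+1)$-point Gaussian quadrature measure of $\mu$. It is a probability measure on the same interval and agrees with $\mu$ on polynomials of degree at most $2R$.

**Step 2: a determinant that is large at zero.** Let $P(s):\mathbb R^k\to\mathcal F$ have columns $p_i(s)$, and let $E$ have columns $e_i$. Diagonal dominance gives $\|Ev\|\ge\|v\|/\sqrt2$. By (2), $\|P(0)-E\|_F^2\le k/100$.

Hence there is a subspace of dimension $k'\ge k/2$ on which $P(0)-E$ has norm at most $\sqrt2/10$. On it, $\|P(0)v\|\ge\|v\|/2$. Let $V$ be an orthonormal basis of this subspace, and let $U$ be one of its image under $P(0)$. Then $D(s)=\det(U^\top P(s)V)$ satisfies

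$$|D(0)|^{2/k'}\ge1/4.$$

The $p_i$ have degree at most $R$. The arithmetic–geometric mean inequality for singular values, together with (2), therefore gives

$$\int|D|^{2/k'}d\mu\le\frac1{k'}\int\|P\|_F^2\,d\mu=\frac1{k'}\int\|P\|_F^2\,d\nu\le\frac1{50}.$$

**Step 3: its degree is at most $R$.** Let $Y(s)$ have as columns the polynomials chosen in the $R$ generation steps, padded with zeros if necessary. Then $Y=A_0+sYN$, where $A_0$ is constant and $N$ is strictly upper triangular. Also $P=A_1+sYB$ for constant $A_1$ and $B$. Since $\det(I-sN)=1$, the Schur complement formula gives

$$D(s)=\det\begin{pmatrix}I-sN&-sBV\\U^\top A_0&U^\top A_1V\end{pmatrix}.$$

Only the first $R$ rows depend on $s$, and they are affine in $s$. Thus $\deg D\le R$.

**Step 4: conclusion.** Inequality (3) with $q=2/k'$ gives $\rho^{2R/k'}\le0.08$. Since $\ln(1/\rho)\le2/T$ and $\ln12.5>2.5$, we get $k'\le1.6R/T$. □

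## D Proof of Theorem 1

Whenever we supply a number to Lemma 3, we first project it onto the interval of values that are 1-Lipschitz compatible with the earlier data. The rule is then always applicable.

If $M=0$, take $y=o$, $a=x$, $f=o$ and $g_s=W$. For each call, $\mathcal B$ requests the exact value $\Phi(x_i)$ and answers by Lemma 3. Choosing $\psi=\Phi$ proves this case. Assume from now on that $M>0$.

**Step 1: a model lower level.** Write $y=(\zeta,o)$ with $\zeta\in\mathbb R^{m-1}$, and put $a=(x,\zeta)$. If $C$ is the constant of Lemma 3 and $K=C^2+C+1$, then $W+\frac K2\|\zeta\|^2$ is 1-strongly convex in $(\zeta,o)$.

For $j=1,\dots,J$, set

$$T_j=2^j,\qquad\eta_j=\frac{M}{2K\sqrt J\,T_j}.$$

Let $\nu_j$ be the measure of Lemma 4 for $(T_j,2Q)$, and put $\bar\nu_j=\delta_0+\nu_j$.

Let $\mathcal F$ be the $\mathbb R^2$-valued $L^2$ space of a standard Gaussian $\omega\in\mathbb R^d$. Define $\varphi(x)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)\in\mathcal F$. Then

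$$\langle\varphi(x),\varphi(x')\rangle=e^{-\|x-x'\|^2/2},$$

the map $\varphi$ is 1-Lipschitz, and its derivative is $\sqrt3$-Lipschitz. Put

$$\kappa_j(x)=\eta_j\,\varphi\big(x/(\eta_j\sqrt J)\big).$$

The map $x\mapsto(\kappa_j(x))_j$ is 1-Lipschitz.

An element $z$ of $\mathcal H=\bigoplus_jL^2(\bar\nu_j;\mathcal F)^2$ has *levels* $z_j=(z_j',z_j'')$. Define orthogonal projections on each level, pointwise in $s$, by

$$P_1(z',z'')=(0,z''),\qquad P_2(z',z'')=(\sqrt s\,b,\sqrt{1-s}\,b),\quad b=\sqrt s\,z'+\sqrt{1-s}\,z''.$$

Let $H_\eta$ be the Huber function on $\mathcal F$, whose gradient is the projection onto $B(0,\eta)$. Define

$$E(x,z)=\sum_jH_{\eta_j}\Big(\int z_j'\,d\bar\nu_j-2\kappa_j(x)\Big),\qquad z_j^*(x)=\big(\kappa_j(x)\mathbf 1_{s=0},\,0\big).$$

The function $E$ is convex in $z$, and it is 10-smooth. Indeed, its inner map is $\sqrt6$-Lipschitz, and the curvature of that map contributes at most $\sum_j\eta_j\cdot2\sqrt3/(J\eta_j)=2\sqrt3$.

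For an isometric embedding $O$ of a subspace of $\mathcal H$ into $\mathbb R^{m-1}$, the instance will be

$$f=90\,o,\qquad g_s=\tfrac K2\|\zeta\|^2+KE(x,O^\top\zeta)+W(x,\zeta,o),\qquad g_l=M\|P_lO^\top\zeta\|.\tag{4}$$

**Step 2: answering a call.** We build $O$ on increasing subspaces $\{0\}=S_0\subseteq S_1\subseteq\cdots$. Given call $(x_i,\zeta_i,o_i,\beta_i)$, let $z^i\in S_{i-1}$ be such that $Oz^i$ is the projection of $\zeta_i$ onto $O(S_{i-1})$. Set

$$S_i=S_{i-1}+\operatorname{span}\{\nabla_zE(x_i,z^i),\,P_1z^i,\,P_2z^i\}.$$

Extend $O$ isometrically, sending the new orthogonal directions to vectors orthogonal to $\zeta_1,\dots,\zeta_i$. All later extensions follow the same rule, so that $O^\top\zeta_i=z^i$ in the end.

The proximal map of $g_l$ subtracts $\min\{1,\beta_iM/\|P_lz^i\|\}\,OP_lz^i$ from $\zeta_i$. Every part of the answer is therefore determined, except the contribution of $W$.

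To obtain that contribution, say that call $i$ *solves* level $j$ if $\|z_j^i-z_j^*(x_i)\|\le\eta_j/10$. Step 3 shows that level $J$ is never solved. The simulator keeps a list of evaluated points for each level, and forms an estimate $\hat\Phi_i$ as follows.

- If level 1 is unsolved, query $(x_i,\eta_1)$.
- Otherwise, let $j+1$ be the first unsolved level. If list $j$ has a point within $2J\eta_j$ of $x_i$, reuse its value. If not, query $(x_i,\eta_j)$ and add $x_i$ to list $j$.

Supply $\hat\Phi_i/90$ to Lemma 3 at $(a_i,o_i)$, after the projection described above. When $\mathcal A$ stops, $\mathcal B$ returns its output.

If the answers are valid for a $(1/J)$-Lipschitz $\Phi$, the estimation error is at most $\eta_1$ in the first case and $3\eta_j=6\eta_{j+1}$ in the second. In both cases,

$$|\hat\Phi_i-\Phi(x_i)|\le60\,\|z^i-z^*(x_i)\|.\tag{5}$$

**Step 3: bounding the work.** Fix a level $j$. We claim that, on this level, all elements of $S_i$ have the form

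$$\big(p,\ \sqrt{s(1-s)}\,q\big),$$

with $p$ and $q$ in one $2i$-generated space.

Indeed, $\nabla_zE$ has the form $(\text{constant},0)$, and $P_1$ preserves the stated form. The projection $P_2$ maps it to $(sh,\sqrt{s(1-s)}\,h)$, where $h=p+q-sq$. It suffices to adjoin $sq$ and then $sh$, which proves the claim by induction.

If call $i$ solves level $j$, then $p/\eta_j$ satisfies (2) with target $\kappa_j(x_i)/\eta_j$. Points of list $j$ are more than $2J\eta_j$ apart, so their targets have inner products at most $e^{-2J}\le1/(2Q)$. By Lemma 4, the list has at most $7Q/T_j$ points. The same lemma with $k=1$ shows that level $J$ is never solved, since $T_J\ge8Q$.

None of this uses validity of the answers. There is at most one query per call, and the total work is at most

$$Q+\frac{QM}{\eta_1}+\sum_j\frac{7Q}{T_j}\frac M{\eta_j}\le CQJ^{3/2}.$$

This proves (a).

**Step 4: a finite-dimensional instance.** Let $\mathcal F_0$ be the span of all the vectors $\kappa_j(x_i)$. Let $\mathcal H_0\subset\mathcal H$ consist of the functions with values in $\mathcal F_0$. This space is invariant under $P_1$ and $P_2$, and by induction it contains every $S_i$. Moreover,

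$$\dim\mathcal H_0\le2J(2Q+2)\,JQ\le8J^2Q^2.$$

There is thus enough room to extend $O$ to $\mathcal H_0$ by the rule of Step 2.

Replace each $\kappa_j(x)$ by its projection onto $\mathcal F_0$, both in $E$ and in $z^*$. This preserves the norm and Lipschitz bounds. It also preserves the values and gradients of $E$ at the calls, because all the Huber arguments there lie in $\mathcal F_0$.

**Step 5: choosing $\psi$.** Put $a^*(x)=(x,Oz^*(x))$. The map $z^*$ is 1-Lipschitz, and $O^\top$ is a contraction. So (5) gives, for every $x$,

$$|\hat\Phi_i-\Phi(x)|\le60\|\zeta_i-Oz^*(x)\|+61\|x_i-x\|\le90\,\|a_i-a^*(x)\|.\tag{6}$$

Assign the value $\Phi(x)/90$ to $a^*(x)$. We claim that these values, together with the numbers $\psi_i$ supplied to Lemma 3, form 1-Lipschitz data.

Assume this up to time $i-1$. Let $I$ be the interval of values at $a_i$ compatible with the earlier calls, and let $I'$ be the interval compatible with all the points $a^*(x)$. By McShane's theorem, $I\cap I'\ne\emptyset$. By (6), $\hat\Phi_i/90\in I'$. Its projection $\psi_i$ onto $I$ therefore lies in $I\cap I'$, which proves the claim.

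Extend the data to a 1-Lipschitz $\psi$, and take the corresponding $W$ from Lemma 3. The functions (4) now reproduce every answer given to $\mathcal A$.

**Step 6: identifying the hyperobjective.** Minimizing over $o$ removes $W$ and gives $o=\psi(x,\zeta)$. The component of $\zeta$ orthogonal to $O(\mathcal H_0)$ vanishes at the optimum. It remains to minimize

$$\tfrac K2\|z\|^2+KE(x,z)+M\|P_1z\|+M\|P_2z\|.$$

At $z=z^*(x)$ both projections vanish. On level $j$, the negative gradient of the smooth part is zero at $s=0$. For $s>0$ it equals

$$K(\kappa_j,0)=K\Big(\kappa_j,\sqrt{\tfrac{1-s}s}\,\kappa_j\Big)-K\Big(0,\sqrt{\tfrac{1-s}s}\,\kappa_j\Big).$$

The two terms lie in the ranges of $P_2$ and $P_1$, respectively. Summed over all levels, each has squared norm at most $\sum_j4K^2T_j^2\eta_j^2=M^2$. They are thus subgradients of the two norm terms, and $z^*(x)$ is optimal.

The hyperobjective is therefore $90\,\psi(a^*(x))=\Phi(x)$. Assumptions AS1–AS3 hold by construction, and $\|y^*(0)\|\le\sum_j\eta_j+|\Phi(0)|/90\le M+1$. This proves (b). □

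## E Proof of Proposition 1

**Step 1: the chain function.** Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Gamma(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. The function of [16] is

$$F(w)=\sum_{k=1}^N\theta(w_{k-1},w_k),\qquad w_0=1,\qquad\theta(a,b)=\Psi(-a)\Gamma(-b)-\Psi(a)\Gamma(b).$$

Directly, $|\theta|\le12$, $|\partial_b\theta|\le5$, and $\theta(a,\cdot)=0$ for $|a|\le1/2$. By [17, Lemma 2], $F$ is 152-smooth, $\|\nabla F\|_\infty\le23$, and $\|\nabla F(w)\|>1$ whenever $|w_N|\le1$.

We compose $F$ with slightly curved coordinates $w_k(x)$, and rescale at the end. Put $\lambda^2=8\ln(Q+2)/d$, so that $N\lambda^2\le10^{-3}$. Call a query *fine* if its tolerance is below $10\lambda^2$.

**Step 2: the stages.** In stage $k=1,\dots,N$, the functions $w_1,\dots,w_{k-1}$ are already fixed. Answer a query at $x$ with

$$F(w_1(x),\dots,w_{k-1}(x),0,\dots,0).$$

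End the stage after $\lfloor d/4\rfloor$ fine queries, or when the method stops. By hypothesis it stops in some stage, and any later stages are empty.

Let $X_k$ contain the points queried in stage $k$, together with the output if it is produced in that stage. Put

$$X_{\le k}=\bigcup_{l\le k}X_l,\qquad Z_k=\{x\in X_k:|w_{k-1}(x)|>1/2\}.$$

**Step 3: the next coordinate.** At the end of stage $k$, consider the subspace orthogonal to the previously chosen directions $u_1,\dots,u_{k-1}$ and to the fine queries of this stage. Its dimension is at least $d/2$. A random unit vector in it has inner product above $\lambda$ in absolute value with a given unit vector with probability at most $2e^{-d\lambda^2/4}=2(Q+2)^{-2}$.

By a union bound over pairs, there is a unit vector $u_k$ in this subspace for which $\langle u_k,\cdot\rangle$ is $\lambda$-Lipschitz on $X_{\le k}$. Extend this restriction to a $\lambda$-Lipschitz function $h$ on $\mathbb R^d$. Define

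$$\alpha_k=\mathcal S_{N\lambda}h,\qquad\beta_k=\mathcal S_\lambda\big(\operatorname{sign}(h)(|h|-\lambda^2)_+\big).$$

Both functions are $\lambda$-Lipschitz. The first is $(4/N)$-smooth and within $N\lambda^2$ of $h$. The second is 4-smooth and within $2\lambda^2$ of $h$. At a fine query $x$ of this stage, $h(x)=0$, so the thresholded function vanishes on $B(x,\lambda)$. By locality, $\beta_k(x)=0$.

Clip $2-48\operatorname{dist}(\cdot,Z_k)$ to $[0,1]$ and apply Lemma 2 with Lipschitz constant 48 and radius $1/48$. This gives a 48-Lipschitz, $C$-smooth function $\chi_k$ with values in $[0,1]$. It equals 1 on $Z_k$ and vanishes beyond distance $1/16$ from $Z_k$. If $Z_k$ is empty, take $\chi_k=0$. Set

$$q_k=\chi_k(\beta_k-\alpha_k),\qquad w_k(x)=\langle u_k,x\rangle-\alpha_k(x)-q_k(x).$$

The construction gives:

1. $|w_k|\le0.002$ on $X_{\le k}$;
2. $|w_k|\le2\lambda^2$ on $Z_k$;
3. $w_k=0$ at the fine queries of stage $k$ that lie in $Z_k$.

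**Step 4: validity of the answers.** Let $x\in X_k$. By property 1, all terms of $F(w(x))$ with index above $k$ vanish. The answer therefore differs from $F(w(x))$ by

$$|\theta(w_{k-1}(x),w_k(x))-\theta(w_{k-1}(x),0)|.$$

This is zero if $x\notin Z_k$ or if the query is fine. Otherwise it is at most $10\lambda^2$. All answers are thus valid for $F\circ w$.

**Step 5: regularity and non-stationarity.** Since $|\beta_k-\alpha_k|\le0.003$, each $q_k$ is $C$-smooth and satisfies $\|\nabla q_k\|\le0.144+2\lambda\le0.21$. In particular, each $w_k$ is $\frac54$-Lipschitz.

For $k<l$, we have $|w_{l-1}|\le0.002$ on $Z_k$ and $|w_{l-1}|>1/2$ on $Z_l$. These sets are therefore more than $1/3$ apart, and the $q_k$ have disjoint supports. With $U=(u_1,\dots,u_N)$, it follows that

$$\|Dw-U^\top\|\le\sqrt N\lambda+0.21\le1/4.$$

Consequently $F\circ w$ is $29\sqrt N$-Lipschitz. Its smoothness constant is at most

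$$C_1:=152(5/4)^2+23\,(4+C),$$

because the $\alpha_k$ together contribute curvature $N\cdot4/N$ and at most one $q_k$ is nonzero near any point. At the output, $|w_N|\le0.002$, so

$$\|\nabla(F\circ w)\|\ge\tfrac34\|\nabla F\|>\tfrac34.$$

**Step 6: scaling.** Put $\ell=2C_1\epsilon$. Run the construction in the variable $x/\ell$, with values measured in units of $\ell^2/C_1$. The function $\Phi(x)=\ell^2C_1^{-1}F(w(x/\ell))$ has all the stated properties, with $\eta_0=10\lambda^2\ell^2/C_1$. □

## F Proof of Proposition 2

**Step 1: the penalty gradient.** Let $v(x)=\min_yg(x,y)$. For $\gamma\ge2L$, put

$$\Phi_\gamma(x)=\min_y\{f(x,y)+\gamma(g(x,y)-v(x))\},$$

and let $y_\gamma$ be the minimizer. We have $\|y_\gamma-y^*\|\le L/\gamma$ and $0\le\Phi-\Phi_\gamma\le L^2/\gamma$.

For strongly convex objectives of the form (1), the gradient of the value function is the $x$-gradient of the smooth part at the minimizer [1, Theorem 1]. Applying this to $g$ and to $g+f/\gamma$ gives

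$$\nabla\Phi_\gamma(x)=\nabla_xf(x,y_\gamma)+\gamma\big(\nabla_xg_s(x,y_\gamma)-\nabla_xg_s(x,y^*)\big).$$

Its norm is at most $L+L^2$. Solving both problems to accuracy $c\epsilon/\gamma$ determines it within $\epsilon/12$.

**Step 2: the bias.** Evaluate this approximation at $x+\sigma Z$, where $Z$ is standard Gaussian, $\sigma=\epsilon/(12\sqrt d)$ and $\gamma=12L^2/(\sigma\epsilon)$. Gaussian integration by parts and smoothness of $\Phi$ give

$$\|\mathbb E\nabla\Phi_\gamma(x+\sigma Z)-\nabla\Phi(x)\|\le\frac{L^2}{\gamma\sigma}+\sigma\sqrt d=\frac\epsilon6.$$

The resulting estimator $\hat g$ thus has norm at most $C$ and bias at most $\epsilon/4$.

**Step 3: descent.** For a step size $\alpha$,

$$\mathbb E\,\Phi(x-\alpha\hat g)\le\Phi(x)-\frac\alpha2\|\nabla\Phi(x)\|^2+\frac{\alpha\epsilon^2}{32}+C\alpha^2.$$

Start from $0$, take $\alpha=c\epsilon^2$, and run $C\epsilon^{-4}$ steps. A uniformly chosen iterate satisfies $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2/4$, and Markov's inequality gives the success probability. The iterates have norm $O(\epsilon^{-2})$, so by Lemma 1 each step costs $O(\log(d/\epsilon)+M\sqrt d\,\epsilon^{-3})$ calls in expectation. □
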